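# A direct proof of local quadratic convergence of the Lagrange–Newton method for a parabolic boundary control problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The heat equation with a monotone nonlinear boundary condition is controlled from the boundary, subject to pointwise bounds on the control and with a regularized quadratic terminal objective. Goldberg and Tröltzsch proved that the SQP method, with subproblems restricted to a neighborhood of the reference control, converges locally quadratically in the maximum norm. Their assumption is a second order sufficient condition for directions that vanish on a strongly active set. We give a short proof of this theorem under the same hypotheses. One a priori estimate yields both the rate of convergence and the uniqueness of the iterates. Generalized equations, auxiliary control problems and bootstrapping are not needed.

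**AMS subject classification:** 49M15, 49K20, 90C55

**Keywords:** optimal control, nonlinear boundary condition, SQP method, strongly active constraints, quadratic convergence

## 1 Introduction

The local theory of Lagrange–Newton–SQP methods in function spaces is usually built on Robinson's notion of strong regularity [10]; see Alt [1] and Dontchev, Hager, Poore and Yang [5]. Following [5], Goldberg and Tröltzsch [7] treated a parabolic boundary control problem under a second order condition that takes strongly active constraints into account. Their approach was carried over to general semilinear equations by Tröltzsch [11], to the Burgers equation by Tröltzsch and Volkwein [13], and to quasilinear equations by Hoppe and Neitzel [8].

The proof in [7] has several stages. The control is frozen on the strongly active set, and a family of perturbed linear–quadratic problems is solved. The solutions are shown to be Lipschitz stable in $L^2$ and then, by bootstrapping, in $L^\infty$. The frozen constraint is removed, and a Newton–Kantorovich theorem for generalized equations is applied. Finally, uniqueness for the actual subproblems is obtained by a separate perturbation argument for the second order condition.

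The closest recent work is that of Casas and Mateos [3], [4], who avoid abstract Newton theorems. Assuming a no-gap second order condition and strict complementarity, they treat a variant that iterates on the control alone [3] and a bilinear boundary control problem [4]. They also admit initial controls from an $L^2$-neighborhood, a question not considered here. The proof in [3] retains the frozen problem, its perturbations, the bootstrapping, and the return to the original subproblem.

The purpose of this paper is to prove the main result of [7], Theorem 6.1 there, without these constructions. We estimate an arbitrary stationary point of the actual subproblem. Two observations make this possible.

- The variational inequalities of the subproblem and of the reference solution add up to one pointwise inequality, (5.6) below. It forces the control error to vanish on the strongly active set, makes the second order condition applicable, and bounds the control error by the adjoint error.
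- This last bound contains the $L^s$-norm of the control error, with $s<\infty$. Interpolation between $L^2$ and $L^\infty$ therefore gives the maximum norm estimate in one step.

The same estimate, applied to two stationary points, shows that they coincide. The second order condition is used only at the reference solution. The only result on parabolic regularity that we quote is the classical bound for the linear heat equation in Section 2.

The individual devices are known. Regarding a Newton step as a perturbation of the system linearized at the solution is standard, cf. [3, Section 3.1]. The principle that an error bound at the solution, together with solvability of the subproblems, can replace strong regularity is due in finite dimensions to Bonnans [2]. Interpolation followed by absorption is familiar from regularity theory, cf. [6, Section 7.1]. Our contribution is their combination into a short proof.

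The problem studied in [7] is to *minimize*

$$\varphi(y,u)=\frac12\|y(T)-y_T\|^2_{L^2(\Omega)}+\frac\lambda2\|u\|^2_{L^2(\Sigma)} \tag{1.1}$$

subject to

$$y_t=\Delta y\ \text{ in } Q,\qquad y(0)=y_0\ \text{ in }\Omega,\qquad \partial_\nu y=b(y)+u\ \text{ on }\Sigma \tag{1.2}$$

and

$$u\in U_{ad}=\{u\in L^\infty(\Sigma)\mid u_a\le u\le u_b\ \text{ a.e.}\}. \tag{1.3}$$

The assumptions of [7] are in force throughout. The domain $\Omega\subset\mathbb R^N$ is bounded, with $C^{2,\alpha}$-boundary $\Gamma$ and outer normal $\nu$, and $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\Gamma$. The data are real numbers $T>0$, $\lambda>0$, $u_a\le u_b$, functions $y_0,y_T\in C(\bar\Omega)$, and a non-increasing function $b\in C^{2,1}(\mathbb R)$. Equations are understood in the weak sense in $Y=W(0,T)\cap C(\bar Q)$, where

$$W(0,T)=\{y\in L^2(0,T;H^1(\Omega))\mid y_t\in L^2(0,T;H^1(\Omega)')\}.$$

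We write $\|\cdot\|_q$ for the norm of $L^q(\Sigma)$ and $\|\cdot\|_C$ for that of $C(\bar Q)$, using the Euclidean length for functions with values in $\mathbb R^2$. Integrals over $\Sigma$ are taken with respect to $dS\,dt$. An exponent $s$ with $N+1<s<\infty$ is fixed.

## 2 The linear initial–boundary value problem

The following standard result can be found in Raymond and Zidani [9] and in [12, Chapters 3 and 5].

**Lemma 2.1** *Let $\beta\in L^\infty(\Sigma)$, $\beta\le0$. For $a\in C(\bar\Omega)$ and $g\in L^s(\Sigma)$, the problem*

$$y_t=\Delta y,\qquad y(0)=a,\qquad \partial_\nu y=\beta y+g$$

*has a unique weak solution in $W(0,T)$. It belongs to $Y$, and*

$$\|y\|_C\le c\,(\|a\|_{C(\bar\Omega)}+\|g\|_s)$$

*with $c$ independent of $a$ and $g$.*

By reversal of time, the lemma also covers the backward equation with prescribed final value. Suppose that

$$\eta_t=\Delta\eta,\quad \eta(0)=0,\quad \partial_\nu\eta=\beta\eta+v,\qquad\qquad -\pi_t=\Delta\pi,\quad \partial_\nu\pi=\beta\pi+g.$$

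Testing each equation with the solution of the other and integrating by parts in time gives Green's formula

$$\int_\Sigma\pi v=\int_\Omega\pi(T)\eta(T)\,dx+\int_\Sigma g\eta. \tag{2.1}$$

## 3 First and second order optimality conditions

We combine state and adjoint state into a pair $z=(y,p)$. Triplets $w=(z,u)$ are measured in $W=C(\bar Q)^2\times L^\infty(\Sigma)$ by $\|w\|_W=\|z\|_C+\|u\|_\infty$. Define $\Phi:\mathbb R^2\to\mathbb R^2$ by

$$\Phi(y,p)=\begin{pmatrix}b(y)\\ b'(y)p\end{pmatrix},\qquad\text{so that}\qquad \Phi'(y,p)=\begin{pmatrix}b'(y)&0\\ b''(y)p&b'(y)\end{pmatrix}.$$

The matrix $\Phi'$ is Lipschitz continuous on bounded sets.

Let $\bar w=(\bar z,\bar u)=(\bar y,\bar p,\bar u)\in Y^2\times U_{ad}$ be a fixed solution of the *first order optimality system*. This means that $\bar z$ satisfies

$$y_t=\Delta y,\qquad y(0)=y_0,\qquad -p_t=\Delta p,\qquad p(T)=y(T)-y_T, \tag{3.1}$$

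and that

$$\partial_\nu\bar z=\Phi(\bar z)+(\bar u,0), \tag{3.2}$$

$$(\lambda\bar u+\bar p)(u-\bar u)\ge0\quad\text{a.e. on }\Sigma,\qquad\text{for each }u\in U_{ad}. \tag{3.3}$$

Inequality (3.3) is equivalent to its integrated form, because $u$ may be replaced by $\bar u$ outside any measurable set. The same applies to a variational inequality on any *box*, that is, on a set $\{u\in L^\infty(\Sigma)\mid k_1\le u\le k_2 \text{ a.e.}\}$ with $k_1,k_2\in L^\infty(\Sigma)$.

The second derivative of the Lagrange function with respect to $(y,u)$ is

$$\mathcal L''(y,u,p)[\eta,v]^2=\|\eta(T)\|^2_{L^2(\Omega)}+\lambda\|v\|_2^2+\int_\Sigma b''(y)\,p\,\eta^2 .$$

For $\sigma>0$, the *strongly active set* is

$$I_\sigma=\{(t,x)\in\Sigma\mid |\lambda\bar u+\bar p|(t,x)\ge\sigma\}.$$

From now on we assume the second order sufficient condition of [7].

**(SSC)** There exist $\delta>0$ and $\sigma>0$ such that

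$$\mathcal L''(\bar y,\bar u,\bar p)[\eta,v]^2\ge\delta\|v\|_2^2 \tag{3.4}$$

whenever $v\in L^2(\Sigma)$ vanishes on $I_\sigma$ and $\eta\in W(0,T)$ solves $\eta_t=\Delta\eta$, $\eta(0)=0$, $\partial_\nu\eta=b'(\bar y)\eta+v$.

## 4 An a priori estimate for the linearized system

Given $v\in L^\infty(\Sigma)$ and $r\in L^\infty(\Sigma)^2$, consider the following system for $\zeta=(\eta,\pi)$:

$$\begin{gathered}\eta_t=\Delta\eta,\qquad\eta(0)=0,\qquad-\pi_t=\Delta\pi,\qquad\pi(T)=\eta(T),\\ \partial_\nu\zeta=\Phi'(\bar z)\zeta+(v,0)+r.\end{gathered} \tag{4.1}$$

**Lemma 4.1** *System (4.1) has a unique solution $\zeta\in Y^2$. There is a constant $\kappa>0$, independent of $v$ and $r$, with the following properties.*

*(a) The solution satisfies $\|\zeta\|_C\le\kappa\,(\|v\|_s+\|r\|_\infty)$.*

*(b) If $v=0$ on $I_\sigma$ and $(\lambda v+\pi)v\le0$ a.e. on $\Sigma$, then $\|\zeta\|_C+\|v\|_\infty\le\kappa\|r\|_\infty$.*

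**Proof:** The matrix $\Phi'(\bar z)$ is triangular, with diagonal entries $b'(\bar y)\le0$. Lemma 2.1, applied first to $\eta$ and then to $\pi$, gives unique solvability and (a) with some constant $\kappa_0>0$.

To prove (b), write $\zeta=(\eta^v,\pi^v)+(\eta^r,\pi^r)$, where the two summands solve (4.1) with data $(v,0)$ and $(0,r)$, respectively. Below, $c$ denotes constants independent of $v$ and $r$. Formula (2.1) with $g=b''(\bar y)\bar p\,\eta^v$ shows that

$$\mathcal L''(\bar y,\bar u,\bar p)[\eta^v,v]^2=\int_\Sigma(\lambda v+\pi^v)v .$$

Using (SSC), the hypothesis $(\lambda v+\pi)v\le 0$, and (a) for $\pi^r$, in this order, we find

$$\delta\|v\|_2^2\le\int_\Sigma(\lambda v+\pi^v)v\le-\int_\Sigma\pi^rv\le c\,\|r\|_\infty\|v\|_2 .$$

Hence $\|v\|_2\le c\|r\|_\infty$.

The same hypothesis implies $\lambda|v|\le|\pi|$ a.e. By (a) and Young's inequality,

$$\begin{aligned}\lambda\|v\|_\infty&\le\kappa_0\|v\|_s+\kappa_0\|r\|_\infty\\ &\le\kappa_0\|v\|_\infty^{1-2/s}\|v\|_2^{2/s}+\kappa_0\|r\|_\infty\\ &\le\frac\lambda2\|v\|_\infty+c\|v\|_2+\kappa_0\|r\|_\infty .\end{aligned}$$

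Since $\|v\|_\infty$ is finite, it follows that $\|v\|_\infty\le c\|r\|_\infty$. Now (a) gives the bound for $\zeta$. We let $\kappa$ be the larger of the constants obtained for (a) and (b). □

## 5 The Sequential Quadratic Programming method

As in [7], the subproblems are restricted to

$$U_{ad}^\varepsilon=\{u\in U_{ad}\mid\|u-\bar u\|_\infty\le\varepsilon\}.$$

It costs nothing to admit any box $K$ with $\bar u\in K\subset U_{ad}^\varepsilon$. For a current iterate $w_n=(z_n,u_n)=(y_n,p_n,u_n)\in W$, the subproblem is

$$(QP^n)\qquad \varphi'(y_n,u_n)(y-y_n,u-u_n)+\frac12\mathcal L''(y_n,u_n,p_n)[y-y_n,u-u_n]^2=\min!$$

subject to $u\in K$ and

$$y_t=\Delta y,\qquad y(0)=y_0,\qquad\partial_\nu y=b(y_n)+b'(y_n)(y-y_n)+u .$$

Its solution and the associated adjoint state form the next iterate $w_{n+1}$. Since $\varphi$ is quadratic, the objective agrees up to a constant with

$$\varphi(y,u)+\frac12\int_\Sigma b''(y_n)\,p_n\,(y-y_n)^2. \tag{5.1}$$

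We call $(z,u)\in Y^2\times K$ *stationary* for $(QP^n)$ if $z=(y,p)$ satisfies (3.1) and

$$\partial_\nu z=\Phi(z_n)+\Phi'(z_n)(z-z_n)+(u,0), \tag{5.2}$$

$$(\lambda u+p)(\tilde u-u)\ge0\quad\text{a.e. on }\Sigma,\qquad\text{for each }\tilde u\in K. \tag{5.3}$$

The second component of (5.2) is the adjoint boundary condition $\partial_\nu p=b'(y_n)p+b''(y_n)p_n(y-y_n)$. Because $b'(y_n)\le0$, Lemma 2.1 assigns to each $u$ a unique state $y$ and a unique adjoint state $p$. By (2.1), the derivative of (5.1), regarded as a function of $u$ alone, is $h\mapsto\int_\Sigma(\lambda u+p)h$. Thus every solution of $(QP^n)$, together with its adjoint state, is stationary.

**Theorem 5.1** *Let $\bar w$ satisfy the optimality system (3.1)–(3.3) and (SSC). Then there are positive constants $\varepsilon_0$, $\rho$, $c_N$ with the following property. Let $K=U_{ad}^\varepsilon$ with $0<\varepsilon\le\varepsilon_0$, or more generally let $K$ be a box with $\bar u\in K\subset U_{ad}^{\varepsilon_0}$. For every starting point $w_1\in W$ with $\|w_1-\bar w\|_W\le\rho$, each subproblem $(QP^n)$ has exactly one solution and exactly one stationary triplet. The SQP method therefore generates a unique sequence $\{w_n\}$. This sequence converges to $\bar w$, and*

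$$\|w_{n+1}-\bar w\|_W\le c_N\|w_n-\bar w\|_W^2\qquad(n=1,2,\dots). \tag{5.4}$$

**Proof:** Let $L>0$ be a Lipschitz constant of $\Phi'$ on the closed disc of radius $\|\bar z\|_C+1$ about the origin. Put $c_N=2\kappa L$, and choose $\rho\in(0,1]$ and $\varepsilon_0>0$ such that

$$\kappa L\rho\le\frac14,\qquad 2\kappa\big(|\Sigma|^{1/s}\varepsilon_0+L\rho^2\big)<\sigma .$$

Assume that $e:=\|w_n-\bar w\|_W\le\rho$. We prove the assertions for this $n$.

*Step 1: $(QP^n)$ has a solution.* The set $K$ is nonempty and weakly sequentially compact in $L^s(\Sigma)$. Take a minimizing sequence of controls that converges weakly to some $u\in K$. By Lemma 2.1, the affine map from controls to states is continuous from $L^s(\Sigma)$ to $C(\bar Q)$. Hence the states are uniformly bounded and converge at every point of $\bar Q$ to the state of $u$. The terms of (5.1) containing $y$ converge by dominated convergence, and $\|u\|_2^2$ is weakly lower semicontinuous. So $u$ is optimal.

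*Step 2: Every stationary triplet $(z,u)$ satisfies the quadratic estimate.* Put $\zeta=(\eta,\pi)=z-\bar z$ and $v=u-\bar u$. Subtracting (3.2) from (5.2), we see that $\zeta$ solves (4.1) with

$$r=\big[\Phi(z_n)+\Phi'(z_n)(\bar z-z_n)-\Phi(\bar z)\big]+\big[\Phi'(z_n)-\Phi'(\bar z)\big]\zeta .$$

Taylor's formula gives $\|r\|_\infty\le Le^2+Le\|\zeta\|_C$, and therefore

$$\kappa\|r\|_\infty\le\kappa Le^2+\frac14\|\zeta\|_C . \tag{5.5}$$

Lemma 4.1(a) and $\|v\|_\infty\le\varepsilon_0$ now yield

$$\|\pi\|_C\le\|\zeta\|_C\le2\kappa\big(\|v\|_s+L\rho^2\big)<\sigma .$$

By (5.3) with $\tilde u=\bar u$, we have $(\lambda u+p)v\le0$. By (3.3), we have $(\lambda\bar u+\bar p)v=|\lambda\bar u+\bar p|\,|v|$. Together these give

$$(\lambda v+\pi)v+|\lambda\bar u+\bar p|\,|v|\le0\qquad\text{a.e. on }\Sigma. \tag{5.6}$$

On $I_\sigma$, the left-hand side is at least $(\sigma-|\pi|)|v|$, so $v=0$ there. Moreover, (5.6) implies $(\lambda v+\pi)v\le0$ a.e. on $\Sigma$. Thus Lemma 4.1(b) applies, and with (5.5) we obtain

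$$\|\zeta\|_C+\|v\|_\infty\le2\kappa Le^2=c_Ne^2 .$$

*Step 3: There is only one stationary triplet.* Let $(z,u)$ and $(\hat z,\hat u)$ be stationary, and now put $\zeta=(\eta,\pi)=z-\hat z$ and $v=u-\hat u$. By (5.2), $\zeta$ solves (4.1) with $r=[\Phi'(z_n)-\Phi'(\bar z)]\zeta$. Step 2 shows that $u=\bar u=\hat u$ on $I_\sigma$. Adding the two inequalities (5.3), each tested with the other control, gives $(\lambda v+\pi)v\le0$. By Lemma 4.1(b),

$$\|\zeta\|_C+\|v\|_\infty\le\kappa L\rho\,\|\zeta\|_C\le\frac14\|\zeta\|_C .$$

Hence $\zeta=0$ and $v=0$.

The three steps show that $w_{n+1}$ exists, is unique, and satisfies (5.4). Since $c_N\rho\le1/2$, we have $\|w_{n+1}-\bar w\|_W\le e/2\le\rho$. The theorem follows by induction. □

The choice $K=U_{ad}^\varepsilon$ gives Theorem 6.1 of [7]. The first two remarks below recover the supplements stated there after the theorem.

**Remark 5.1** The box can be centered at the starting control instead of the unknown $\bar u$. If $0<\varepsilon\le\varepsilon_0$ and $\|w_1-\bar w\|_W\le\min(\varepsilon/3,\rho)$, then

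$$K=\{u\in U_{ad}\mid\|u-u_1\|_\infty\le2\varepsilon/3\}$$

contains $\bar u$ and is contained in $U_{ad}^\varepsilon$. So Theorem 5.1 applies to it.

**Remark 5.2** The restriction $K\subset U_{ad}^{\varepsilon_0}$ was used only to show that $v=0$ on $I_\sigma$. If (3.4) holds for all $v\in L^2(\Sigma)$, this property is not needed in Lemma 4.1(b), and the theorem is valid with $K=U_{ad}$.

**Remark 5.3** In Step 2, inequality (3.4) is applied only to the direction $v=u-\bar u$. This direction vanishes on $I_\sigma$, is nonnegative where $\bar u=u_a$, and is nonpositive where $\bar u=u_b$. If (3.4) is assumed only for directions with these three properties, Steps 1 and 2 remain valid. The subproblems on $K$ are then still solvable, and for $\|w_1-\bar w\|_W\le\rho$ every choice of their solutions gives a sequence that converges to $\bar w$ and satisfies (5.4). Uniqueness is not asserted under this weaker condition. For related results in finite dimensions, see [2].
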